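\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Onflow with transaction fees and non-Gaussian returns:\\ global convergence, near-optimal growth and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Onflow, the online portfolio algorithm of Turinici and Brugiere, moves a softmax allocation along a gradient flow that penalizes transaction fees. Its convergence theorem assumes log-normal assets, exact gradients and zero fees, and identifies the limit as optimal only for a good starting point or an interior limit. We analyze the algorithm on sampled returns, with a fee level $\xi$, for any non-degenerate return law satisfying a second moment condition. The starting point is arbitrary and the optimum may lie on the boundary.

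With decreasing steps, in independent or stationary ergodic markets, the allocation ends almost surely within $O(\xi)$ of the log-optimal portfolio. Below a fee threshold it converges to a unique deterministic limit. With a constant step $\tau$ and independent returns, its expected growth rate net of fees is within $O(\tau+\xi^2)$ of that of the best non-anticipating strategy. In the continuous-time log-normal limit, the flow reaches the exact optimum for every fee level.

A threshold cannot be avoided in general. We give a four-asset market in which, for arbitrarily small fees and a lightly smoothed penalty, the allocation almost surely has no limit.
\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

The log-optimal investor of \citet{kelly} needs the law of the returns, which is rarely available. Online procedures replace it by observed prices: \citet{cover} matched the growth rate of the best constant rebalanced portfolio, \citet{helmbold} used inexpensive multiplicative updates, and \citet{blum} extended Cover's guarantee to proportional fees. When the law is known, \citet{gyorfi} constructed strategies that are growth optimal under such fees.

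The Onflow algorithm of \citet{onflow} puts the fees inside a softmax gradient update and performs well empirically when they are high. Proposition~1 of that paper treats log-normal assets in continuous time, with exact gradients and no fees. It shows that the allocation converges, and that the limit is optimal if the start is close to the optimum or if the limit is interior. In the latter case the convergence is exponential. The authors leave open the extension to positive fees and non-Gaussian returns, which is our subject.

The closest theory concerns softmax policy gradient. For expected rewards, \citet{agarwal} proved global convergence and \citet{mei20} obtained rates. \citet{zhang} treated concave utilities under an invertibility hypothesis on the parameterization, which the softmax violates near the boundary. Sampled gradients in bandit problems were studied by \citet{mei23} and, more recently, by \citet{lattimore} and \citet{jia}. In all these works the mean update is the gradient of the objective. With fees this is no longer true of Onflow, and the reward can decrease along the mean flow.

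Our main tool is a Lyapunov function that requires no gradient structure, and it has precedents. When the optimum is a non-degenerate vertex it reduces to the product $\prod_{k\ge2}(1+C\pi(k)/\pi(1))$ of \citet{jia}. We extend that product to an arbitrary equilibrium of a monotone field and tune its coefficients to the size of the perturbation. The variables $e^{-H(k)}$ appear in \citet{lattimore}, \citet{jia} and \citet[Appendix~A]{bengio}. Comparing with points slightly shifted from a boundary optimum is a known device for logarithmic barriers, see \citet[Section~3.2]{demarchi}. We also use the averaging method of \citet{kushner}, and the principle that noise prevents convergence to unstable points \citep{pemantle}. The versions we need are proved below.

Section~\ref{sec:setting} describes the market and the algorithm. Section~\ref{sec:theory} contains the convergence results. Section~\ref{sec:examples} examines the fee threshold and gives the counterexample, and section~\ref{sec:conclusion} lists what remains open.

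\section{Onflow with fees: intuition and formal setting}\label{sec:setting}

There are $K\ge2$ assets and $\Scal_K$ is the unit simplex of $\R^K$. We write $z(k)$ for the entries of a vector, $\|z\|$ for its Euclidean norm and $\odot$ for the entrywise product. The softmax is $S(H)(k)=e^{H(k)}/\sum_\ell e^{H(\ell)}$. For $\pi\in\Scal_K$ put
\[
[z]_\pi=z-\langle\pi,z\rangle\one,\qquad \Hf(\pi)=\mathrm{diag}(\pi)-\pi\pi^T .
\]
Thus $\Hf(\pi)z=\pi\odot[z]_\pi$ and $\|[z]_\pi\|\le2\sqrt K\|z\|_\infty$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The market}

The price relatives $f_t\in(0,\infty)^K$, $t\ge1$, have a common law $\nu$, and $f$ is a vector with this law. Set
\[
r(\pi,f)=\frac{f}{\langle\pi,f\rangle},\qquad D(\pi,f)=\pi\odot r(\pi,f)-\pi,\qquad \Gamma(f)=\frac{\max_kf(k)}{\min_kf(k)} .
\]
The derivative of $\pi(k)r(k)$ with respect to $\pi(j)$ is $r(k)\one_{j=k}-\pi(k)r(k)r(j)$. Hence
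\begin{equation}\label{eq:DLip}
\|r(\pi,f)\|_\infty\le\Gamma(f),\qquad \|\nabla_\pi D(\pi,f)\|\le C\,\Gamma(f).
\end{equation}

A \emph{strategy} chooses $\pi_t\in\Scal_K$ as a function of $f_1,\dots,f_{t-1}$. Prices then move this allocation to $\pi_{t+}=\pi_t+D(\pi_t,f_t)$. In the fee model of \citet{onflow}, with $\xi\in[0,1/4]$, the wealth satisfies
\begin{equation}\label{eq:wealth}
\ln\Vcal_T=\sum_{t=1}^T\Big(\ln\langle\pi_t,f_t\rangle+\ln\big(1-\xi\|\pi_{t+1}-\pi_{t+}\|_1\big)\Big).
\end{equation}
Our standing hypothesis on $\nu$ is the following.
\begin{itemize}
\item[\bf(H)] $\E[\Gamma(f)^2]<\infty$, and no two distinct allocations have almost surely the same return.
\end{itemize}
The second condition plays the role of a non-singular covariance matrix. Discrete laws, skewed laws and power tails of sufficient order are allowed.

Let $R(\pi)=\E\ln(\langle\pi,f\rangle/f(1))$ be the growth rate before fees, measured against the first asset so that it is finite. Its gradient is $g(\pi)=\E\,r(\pi,f)$ and its Hessian is $-\E[rr^T]$. By (H) and compactness, $g$ is Lipschitz and
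\[
\alpha:=\min\big\{\E\langle z,r(\pi,f)\rangle^2:\ \pi\in\Scal_K,\ \|z\|=1,\ \langle z,\one\rangle=0\big\}>0 .
\]
So $R$ is $\alpha$-strongly concave on $\Scal_K$ and has a unique maximizer $\pi^\star$. Since $\langle\pi,g(\pi)\rangle=1$, optimality means that $g(\pi^\star)(k)\le1$ for all $k$, with equality on the support of $\pi^\star$.

\subsection{The algorithm and its mean field}

For a smoothing parameter $a>0$ let $\psi_a(x)=x/\sqrt{x^2+a^2}$, applied entrywise. We will use
\begin{equation}\label{eq:psi}
|\psi_a|\le1,\qquad 0\le\psi_a'(x)\le\min(1/a,1/|x|),\qquad \textstyle\int_\R\psi_a'=2 .
\end{equation}
Onflow starts from a deterministic $H_1\in\R^K$ and plays $\pi_t=S(H_t)$. After observing $f_t$ it solves
\begin{equation}\label{eq:step}
\begin{gathered}
\Hcal(0)=H_t,\qquad \dot\Hcal=q\odot Y(q,\pi_t,f_t),\qquad q=S(\Hcal),\\
Y(q,\pi,f):=\big[r(q,f)+\xi\,\psi_a\big(\pi+D(\pi,f)-q\big)\big]_q ,
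\end{gathered}
\end{equation}
and sets $H_{t+1}=\Hcal(\tau_t)$. This is the ODE of \citet{onflow}, with a step $\tau_t>0$ that may depend on $t$.

Note that $\|Y\|\le C\Gamma(f)$, that $\|\dot\Hcal\|_\infty\le2$, and that $\langle\one,\Hcal\rangle$ is conserved. During a flow time $h$, each entry of $q$ and of $r(q,f)$ therefore changes by a factor in $[e^{-4h},e^{4h}]$.

Averaging over $f$ gives $\E\,Y(\pi,\pi,f)=[v_\xi(\pi)]_\pi$, where
\[
v_\xi=g+\xi b,\qquad b(\pi)=\E\,\psi_a(D(\pi,f)).
\]
The counterpart of the exact gradient regime is thus the \emph{mean flow}
\begin{equation}\label{eq:mean}
\dot H=\Hf(\pi)\,v_\xi(\pi),\qquad \pi=S(H).
\end{equation}

\begin{remark}
For small $a$ and $\pi(k)>0$, the entry $b(\pi)(k)$ is close to the probability that asset $k$ beats the portfolio minus the probability that it loses to it. The fee term thus favors assets that win often, by whatever margin. It need not be a gradient, because $\pi_{t+}$ is held fixed when the penalty is differentiated.
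\end{remark}

We call $p\in\Scal_K$ an \emph{equilibrium} of a field $v:\Scal_K\to\R^K$ if $\langle v(p),\pi-p\rangle\le0$ for all $\pi\in\Scal_K$. Equivalently, all entries of $[v(p)]_p$ are non-positive; they then vanish on the support of $p$. Every continuous field has an equilibrium, by Brouwer's theorem applied to the projection of $\pi+v(\pi)$ on $\Scal_K$.

We call $v$ \emph{strongly monotone} if it is Lipschitz and, for some $\alpha_v>0$,
\[
\langle v(\pi)-v(\pi'),\pi-\pi'\rangle\le-\alpha_v\|\pi-\pi'\|^2\qquad\forall\,\pi,\pi'\in\Scal_K .
\]
Its equilibrium is then unique. The field $g$ is an example, with equilibrium $\pi^\star$.

\section{Theoretical convergence results}\label{sec:theory}

We consider three regimes, all with deterministic steps.
\begin{itemize}
\item[\bf(R1)] The $f_t$ are independent, $\sum_t\tau_t=\infty$ and $\sum_t\tau_t^2<\infty$.
\item[\bf(R2)] The sequence $(f_t)$ is stationary and ergodic, and $\tau_t=\tau/t$ for some $\tau>0$.
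\item[\bf(R3)] The $f_t$ are independent and $\tau_t=\tau\in(0,1]$ is constant.
\end{itemize}
The fee threshold involves $b$ only on the compact convex set
\[
U=\big\{\pi\in\Scal_K:\ \pi(k)\ge\pi^\star(k)/2\text{ for all }k,\quad \pi(k)=0\text{ whenever }g(\pi^\star)(k)<1\big\}.
\]
Let $\Lambda_a$ be the Lipschitz constant of $b$ on $U$. By \eqref{eq:DLip} and \eqref{eq:psi} we always have $\Lambda_a\le C/a$. Proposition~\ref{prop:density} gives a bound independent of $a$ for markets with densities.

\begin{theorem}\label{thm:main}
Assume (H). There exist $C_\star,\xi_\star>0$, depending only on $\nu$, such that the following holds for all $H_1\in\R^K$, $a>0$ and $\xi\in[0,1/4]$.
\begin{enumerate}
\item\label{it:near} In regimes (R1) and (R2), almost surely
\[
\limsup_{t\to\infty}\|\pi_t-\pi^\star\|\le C_\star\,\xi .
\]
\item\label{it:cv} If $\xi\le\xi_\star$ and $\xi\Lambda_a<\alpha$, then $v_\xi$ has exactly one equilibrium $\pi^\xi$, and $\|\pi^\xi-\pi^\star\|\le\sqrt K\,\xi/\alpha$. In regimes (R1) and (R2), $\pi_t\to\pi^\xi$ almost surely.
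\item\label{it:flow} Items \ref{it:near} and \ref{it:cv} also hold for every solution of the mean flow \eqref{eq:mean}. Under the conditions of item \ref{it:cv}, this flow converges exponentially fast if $\pi^\xi$ is interior.
\item\label{it:const} In regime (R3) there is $C$, depending only on $\nu$ and $H_1$, such that for all $T\ge1$
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\E\big[R(\pi^\star)-R(\pi_t)\big]\le C\Big(\frac{\ln(e/\tau)}{\tau}+(\tau+\xi^2)\,T\Big).
\end{equation}
\item\label{it:wealth} In regime (R3), let $\Vcal_T$ be the wealth \eqref{eq:wealth} of Onflow, and $\widetilde\Vcal_T$ that of any strategy paying the same fee level, possibly designed with knowledge of $\nu$. Then $\E\ln(\widetilde\Vcal_T/\Vcal_T)$ is also bounded by the right side of \eqref{eq:regret}.
\end{enumerate}
\end{theorem}

\begin{remark}
For $T\ge2$ and $\tau=\sqrt{\ln T/T}$, the bound in item~\ref{it:wealth} is $O(\sqrt{T\ln T}+\xi^2T)$, uniformly in $a$. Rebalancing to $\pi^\star$ costs order $\xi T$ unless $\pi^\star$ is a vertex. Onflow therefore attains the optimal net growth rate including its first order correction in $\xi$.
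\end{remark}

The proof uses two lemmas. The first shows that softmax dynamics withstand persistent errors. The second shows that sampling is such an error.

\subsection{Stability under persistent errors}\label{sec:lyap}

An \emph{$\varepsilon$-path} of a field $v$ is a continuous, piecewise $C^1$ curve $H(s)$, $s\ge0$, such that, with $\pi=S(H)$,
\[
\dot H=\pi\odot u,\qquad u=[v(\pi)]_\pi+e,\qquad \langle\pi,e\rangle=0,\qquad \|e(s)\|\le\varepsilon\ \text{ for all large }s .
\]

\begin{lemma}\label{lem:stab}
Let $v$ be strongly monotone with equilibrium $p$, and put $\Delta=-[v(p)]_p$. There are $\varepsilon_0\in(0,1]$ and $C$, depending only on $v$, such that every $\varepsilon$-path with $0<\varepsilon\le\varepsilon_0$ satisfies
\[
\limsup_{s\to\infty}\|\pi-p\|\le C\varepsilon,\qquad \lim_{s\to\infty}\pi(k)=0\ \text{ whenever }\Delta(k)>0 .
\]
If $p$ is interior and $e(s)=0$ for large $s$, then $\pi\to p$ exponentially fast.
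\end{lemma}

\begin{proof}
Constants in this proof depend only on $v$. Let $A$ be the support of $p$ and set
\[
\rho=\|\pi-p\|,\qquad d=\langle\Delta,\pi\rangle+\rho^2,\qquad X=\sum_{k\in A}\frac{p(k)}{\pi(k)} .
\]

\noindent{\bf The Lyapunov function.}
For $0<\varepsilon\le1$ define
\[
\theta_k=\begin{cases}0,&k\in A,\\ \varepsilon,&k\notin A,\ \Delta(k)=0,\\ \varepsilon^2,&\Delta(k)>0,\end{cases}
\qquad
\Psi_\varepsilon(\pi)=\prod_{k\in A}\frac{\pi(k)X}{p(k)}\ \prod_{k\notin A}\Big(1+\frac{\pi(k)X}{\theta_k}\Big).
\]
The $k$-th factor is at least $\max(1,\pi(k)X)$, and some $\pi(k)$ is at least $1/K$. Hence
\begin{equation}\label{eq:size}
\Psi_\varepsilon\ge1,\qquad 1\le X\le K\Psi_\varepsilon,\qquad \pi(k)\le\theta_k\Psi_\varepsilon\quad(k\notin A).
\end{equation}
Along any curve with $\dot H=\pi\odot u$ and $\langle\pi,u\rangle=0$, the quantities $y(k)=e^{-H(k)}$ and $Z=\sum_ke^{H(k)}$ satisfy
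\begin{equation}\label{eq:y}
y(k)=\frac1{Z\pi(k)},\qquad \dot y=-\frac uZ,\qquad \prod_ky(k)\ \text{ is constant}.
\end{equation}
Since $\pi(k)X=\langle p,y\rangle/y(k)$, along such a curve $\Psi_\varepsilon$ is a constant multiple of $\prod_k(\langle p,y\rangle+\theta_ky(k))$. Therefore
\begin{equation}\label{eq:dPsi}
\frac{d}{ds}\ln\Psi_\varepsilon=-\sum_k\gamma_kN_k(u),\qquad
\gamma_k=\frac1{X+\theta_k/\pi(k)},\qquad N_k(u)=\langle p,u\rangle+\theta_ku(k).
\end{equation}
The weights obey
\begin{equation}\label{eq:gamma}
0<\gamma_k\le1,\qquad \gamma_k\theta_k\le\pi(k),\qquad \sum_k\gamma_k\ge\frac1X\ge\frac1{K\Psi_\varepsilon}.
\end{equation}

\noindent{\bf The drift.}
Let $u=[v(\pi)]_\pi+e$ with $\langle\pi,e\rangle=0$ and $\|e\|\le\varepsilon$. Then $\langle p,u\rangle=\langle p-\pi,v(\pi)+e\rangle$. Strong monotonicity and the Lipschitz property give
\begin{equation}\label{eq:u}
\langle p,u\rangle\ge\langle\Delta,\pi\rangle+\alpha_v\rho^2-\varepsilon\rho,\qquad
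|u(k)+\Delta(k)|\le C\rho+\varepsilon .
\end{equation}
By the choice of $\theta_k$ we have $\theta_k|u(k)|\le C(\varepsilon\rho+\varepsilon^2)$. Young's inequality then provides $c_0,C_0$, independent of $\varepsilon$, with
\begin{equation}\label{eq:N}
N_k(u)\ge c_0\,d-C_0\,\varepsilon^2\qquad\text{for all }k .
\end{equation}
Let $\Omega_\varepsilon=\{\pi:c_0d\le(C_0+1)\varepsilon^2\}$. Outside $\Omega_\varepsilon$, every $N_k(u)$ is at least $\varepsilon^2$. On $\Omega_\varepsilon$ we have $\rho\le C\varepsilon$, and $\pi(k)\le C\theta_k$ for $k\notin A$. If $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small, we also have $\pi(k)\ge p(k)/2$ there. So there is $C_1$, independent of $\varepsilon$, such that
\begin{equation}\label{eq:Omega}
X\le2K\quad\text{and}\quad\Psi_\varepsilon\le C_1\qquad\text{on }\Omega_\varepsilon .
\end{equation}
Along an $\varepsilon$-path, for large $s$, relations \eqref{eq:dPsi} and \eqref{eq:gamma} now give $\dot\Psi_\varepsilon\le-\varepsilon^2/K$ whenever $\Psi_\varepsilon>C_1$. Hence $\Psi_\varepsilon\le C_1$ from some time on. By \eqref{eq:size}, from then on
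\begin{equation}\label{eq:trap}
X\le KC_1,\qquad \pi(k)\le C_1\theta_k\quad(k\notin A).
\end{equation}

\noindent{\bf The entries in $A$.}
Let $x_k=p(k)/\pi(k)$ for $k\in A$, let $\bar x$ be their arithmetic mean, and put
\[
W=\ln\bar x-\frac1{|A|}\sum_{k\in A}\ln x_k .
\]
By \eqref{eq:trap} the $x_k$ stay in $[\min_Ap,KC_1]$. Taylor's formula for the logarithm at $\bar x$ shows that $W$ is comparable to $\sum_A(x_k-\bar x)^2$. Since $x_k=1+O(\rho)$, we get $W\le C\rho^2$.

Conversely, $\pi(k)=p(k)/\bar x+O(\sqrt W)$ on $A$. Summing over $A$ and using \eqref{eq:trap} gives $1/\bar x=1+O(\sqrt W+\varepsilon)$. Thus $\rho^2\le C(W+\varepsilon^2)$.

Up to a constant, $W=\ln\langle p,y\rangle-|A|^{-1}\sum_A\ln y(k)$. By \eqref{eq:y}, $\langle\pi,u\rangle=0$, \eqref{eq:u} and \eqref{eq:trap},
\[
\dot W=-\frac{\langle p,u\rangle}X-\frac1{|A|}\sum_{k\notin A}\pi(k)u(k)
\le-c\rho^2+C(\varepsilon\rho+\varepsilon^2)\le-c'W+C'\varepsilon^2 .
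\]
This proves $\limsup\rho\le C\varepsilon$. If $p$ is interior and $e=0$, all terms containing $\varepsilon$ in these estimates on $W$ are absent. Then $W$ and $\rho$ decay exponentially.

\noindent{\bf The entries with $\Delta(k)>0$.}
After reducing $\varepsilon_0$, \eqref{eq:u} gives $\dot H(k)\le-\Delta(k)\pi(k)/2$ for large $s$. If $H(k)\to-\infty$, then $\pi(k)\to0$, because $Z\ge Ke^{\langle\one,H\rangle/K}$ and this bound is constant. Otherwise $\pi(k)$ is integrable in time. Being Lipschitz in time, it again tends to zero.
\end{proof}

\subsection{From sampled returns to the mean field}

\begin{lemma}\label{lem:avg}
Assume (R1) or (R2), and put $s_t=\sum_{i<t}\tau_i$. Almost surely, for every $\eta>0$ there is an $\eta$-path $\bar H$ of $v_\xi$ such that $\|\bar H(s)-H_t\|_\infty\le\eta$ for all large $t$ and all $s\in[s_t,s_{t+1}]$.
\end{lemma}

\begin{proof}
It suffices to treat countably many $\eta$, hence a fixed one. Take $h\in(0,1]$. Set $t_0=1$, and let $t_{n+1}$ be the first index with $h_n:=s_{t_{n+1}}-s_{t_n}\ge h$. Write $I_n=\{t_n,\dots,t_{n+1}-1\}$. Since $\tau_t\to0$, we have $h_n\le2h$ for large $n$. For each $\varphi\in L^2(\nu)$, almost surely
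\begin{equation}\label{eq:lln}
\frac1{h_n}\sum_{t\in I_n}\tau_t\,\varphi(f_t)\longrightarrow\E\,\varphi(f).
\end{equation}
Under (R1) this holds because the martingale $\sum_t\tau_t(\varphi(f_t)-\E\varphi)$ is bounded in $L^2$, so it converges. Under (R2), Birkhoff's theorem gives $m_t:=\sum_{i\le t}(\varphi(f_i)-\E\varphi)=o(t)$. On a block $I_n=\{i,\dots,j\}$,
\[
\sum_{t=i}^j\frac{m_t-m_{t-1}}t=\frac{m_j}j-\frac{m_{i-1}}i+\sum_{t=i}^{j-1}\frac{m_t}{t(t+1)} .
\]
This tends to zero, because $\sum_{t\in I_n}1/t$ is bounded in $n$.

Let $\omega_\delta(f)$ be the modulus of continuity at scale $\delta$ of $Y(\cdot,\cdot,f)$ on $\Scal_K^2$. It is at most $C\Gamma(f)$, so $\E\,\omega_\delta\to0$ as $\delta\to0$ by dominated convergence. Fix a finite $h$-net of $\Scal_K$. Let $\bar H$ be the piecewise affine curve with $\bar H(s_{t_n})=H_{t_n}$, and put $\bar\pi=S(\bar H)$.

Take $n$ large and a net point $x$ within $h$ of $\pi_{t_n}$. During block $n$, each entry of $\bar\pi$, of $\pi_t$ and of the allocation $q$ in \eqref{eq:step} equals that of $\pi_{t_n}$ up to a factor $1+O(h)$. At any fixed time of this block,
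\begin{align*}
\frac{\dot{\bar H}(k)}{\bar\pi(k)}
&=\frac1{h_n}\sum_{t\in I_n}\int_0^{\tau_t}\frac{q(k)}{\bar\pi(k)}\,Y(q,\pi_t,f_t)(k)\,ds\\
&=\frac1{h_n}\sum_{t\in I_n}\tau_t\Big(Y(x,x,f_t)(k)+O\big(h\Gamma(f_t)+\omega_{Ch}(f_t)\big)\Big)\\
&=[v_\xi(\bar\pi)]_{\bar\pi}(k)+O\big(h\,\E\Gamma+\E\,\omega_{Ch}\big)+o(1).
\end{align*}
The last line uses \eqref{eq:lln} for finitely many functions. The resulting error $e$ satisfies $\langle\bar\pi,e\rangle=0$, because $\langle\one,\bar H\rangle$ is constant. Finally $\|\bar H(s)-H_t\|_\infty\le8h$ within the block. A small enough $h$ gives the claim.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon_0$ be given by Lemma~\ref{lem:stab} for $v=g$ and $p=\pi^\star$.

\medskip\noindent{\bf Proof of item \ref{it:near}:}
Since $\|b\|_\infty\le1$, an $\eta$-path of $v_\xi$ is a $(2\sqrt K\xi+\eta)$-path of $g$. If $2\sqrt K\xi<\varepsilon_0$, apply Lemma~\ref{lem:stab} to the paths of Lemma~\ref{lem:avg} and let $\eta\to0$. For larger $\xi$ the claim holds after enlarging $C_\star$, because $\Scal_K$ is bounded.

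\medskip\noindent{\bf Proof of item \ref{it:cv}:}
The field $v_\xi$ is continuous, so it has an equilibrium. Any equilibrium $q$ satisfies
\[
0\ge\langle v_\xi(q),\pi^\star-q\rangle\ge\alpha\|q-\pi^\star\|^2-\sqrt K\xi\,\|q-\pi^\star\| ,
\]
which gives $\|q-\pi^\star\|\le\sqrt K\xi/\alpha$. Hence $[v_\xi(q)]_q(k)\le g(\pi^\star)(k)-1+C\xi$. For $\xi_\star$ small, this forces $q(k)=0$ whenever $g(\pi^\star)(k)<1$, and we obtain $q\in U$.

Let $P_U$ be the Euclidean projection on $U$ and put $\tilde v=g+\xi\,b\circ P_U$. This field is strongly monotone, with constant $\alpha-\xi\Lambda_a$, and it equals $v_\xi$ on $U$. Every equilibrium of $v_\xi$ is therefore the unique equilibrium $\pi^\xi$ of $\tilde v$.

Now take an $\eta$-path of $v_\xi$, with $\xi_\star$ and $\eta$ small. The two conclusions of Lemma~\ref{lem:stab} for $g$ show that all limit points of its allocation lie in $U$. By continuity, $\tilde v-v_\xi\to0$ along the path, so it is a $2\eta$-path of $\tilde v$. Lemma~\ref{lem:stab} for $\tilde v$, together with Lemma~\ref{lem:avg}, gives $\limsup\|\pi_t-\pi^\xi\|\le C\eta$ for all small $\eta$. As $C$ does not depend on $\eta$, we get $\pi_t\to\pi^\xi$.

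\medskip\noindent{\bf Proof of item \ref{it:flow}:}
A solution of \eqref{eq:mean} is an $\eta$-path of $v_\xi$ for every $\eta>0$, so both arguments apply to it. Suppose that $\pi^\xi\in U$ is interior. Then no index has $g(\pi^\star)(k)<1$, and for $\xi_\star$ small $U$ is a neighborhood of $\pi^\xi$ in $\Scal_K$. The solution eventually follows $\tilde v$ with zero error, and the last assertion of Lemma~\ref{lem:stab} applies.

\medskip\noindent{\bf Proof of item \ref{it:const}:}
We use the notation of section~\ref{sec:lyap} with $v=g$, $p=\pi^\star$ and $\varepsilon^2=\tau+4K\xi^2$. Since $R$ is bounded, we may assume that $\varepsilon$ is below any fixed constant depending on $\nu$, and in particular that $\varepsilon\le\varepsilon_0$. Let $\E_t$ be the expectation given $f_1,\dots,f_{t-1}$. Each $H_t$ is bounded, so all expectations below are finite.

Let $F$ be either $\ln\Psi_\varepsilon$ or $\Psi_{\varepsilon_0}$. By \eqref{eq:dPsi}, along \eqref{eq:step} we have $\frac{d}{ds}F(q)=-\sum_kw_k(q)N_k(Y)$. Here $w_k=\gamma_k$ in the first case and $w_k=\Psi_{\varepsilon_0}\gamma_k$ in the second, each with its own $\theta_k$. During one step the entries of $q$ and $r$ change by factors $1+O(\tau)$. So, uniformly in $\pi_t$, $\varepsilon$ and $a$,
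\[
w_k(q)=w_k(\pi_t)(1+O(\tau)),\qquad Y=[r(\pi_t,f_t)+\xi\beta]_{\pi_t}+O(\tau\Gamma(f_t)),
\]
where $\beta=\psi_a(\pi_{t+}-q)$ has entries in $[-1,1]$. The $N_k$ are linear and $|N_k(Y)|\le C\Gamma(f_t)$. Integrating over the step and taking expectations gives
\begin{equation}\label{eq:onestep}
\E_tF(\pi_{t+1})-F(\pi_t)\le-\tau\sum_kw_k(\pi_t)\big(N_k(u)-C_2\tau\big).
\end{equation}
Here $u=[g(\pi_t)]_{\pi_t}+e$ and $e=\xi\,\big[\E_t\,\tau^{-1}\int_0^\tau\beta\,ds\big]_{\pi_t}$. Thus $\langle\pi_t,e\rangle=0$ and $\|e\|\le2\sqrt K\xi\le\varepsilon$. We bound the right side of \eqref{eq:onestep} in three cases, with $d$, $\rho$ and $X$ evaluated at $\pi_t$.
\begin{itemize}
\item[(a)] $F=\ln\Psi_\varepsilon$. By \eqref{eq:gamma}, \eqref{eq:N} and $\tau\le\varepsilon^2$, it is at most $\tau(-c_0d/X+C\varepsilon^2)$.
\item[(b)] $F=\Psi_{\varepsilon_0}$ and $\pi_t\notin\Omega_{\varepsilon_0}$. Then $N_k(u)\ge\varepsilon_0^2$, and we may assume $C_2\tau\le\varepsilon_0^2/2$. By \eqref{eq:gamma} it is at most $-\tau\varepsilon_0^2/(2K)$. As $d$ is bounded, this is at most $-c\tau d$.
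\item[(c)] $F=\Psi_{\varepsilon_0}$ and $\pi_t\in\Omega_{\varepsilon_0}$. By \eqref{eq:u}, $\langle p,u\rangle\ge-\varepsilon^2/(4\alpha)$. For $k\notin A$ we have $\pi_t(k)\le\rho$, so
\[
\gamma_k\theta_k|u(k)|\le\pi_t(k)\big(\Delta(k)+C\rho+\varepsilon\big)\le C(d+\varepsilon^2).
\]
By \eqref{eq:Omega} it is at most $C_3\tau(d+\varepsilon^2)$.
\end{itemize}
Set $\Phi=\Psi_{\varepsilon_0}+\lambda\ln\Psi_\varepsilon$ with $\lambda=2K(C_3+1)/c_0$. Since $X\le2K$ in case (c), the three bounds give, for every value of $\pi_t$,
\[
\E_t\Phi(\pi_{t+1})-\Phi(\pi_t)\le\tau\big(-c\,d(\pi_t)+C\varepsilon^2\big).
\]
We have $\Phi\ge0$. Also $\Phi(\pi_1)\le C\ln(e/\tau)$, because every nonzero $\theta_k$ is at least $\varepsilon^2\ge\tau$. Summing over $t$ bounds $\sum_{t\le T}\E\,d(\pi_t)$ by the right side of \eqref{eq:regret}. To conclude, $R(\pi^\star)-R(\pi)\le\langle\Delta,\pi\rangle+C\rho^2\le Cd$, since $g$ is Lipschitz.

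\medskip\noindent{\bf Proof of item \ref{it:wealth}:}
Let $\Vcal_T^\star$ be the wealth \eqref{eq:wealth} of the constant strategy $\pi^\star$. Consider any strategy $(\hat\pi_t)$, with wealth $\widehat\Vcal_T$, and put
\[
\rho_t=\|\hat\pi_t-\pi^\star\|,\qquad \delta_t=R(\pi^\star)-R(\hat\pi_t)\ge\alpha\rho_t^2/2 .
\]
By \eqref{eq:DLip}, the turnovers of the two strategies at date $t$ differ by at most $C(\rho_{t+1}+\Gamma(f_t)\rho_t)$. The function $x\mapsto\ln(1-\xi x)$ is $2\xi$-Lipschitz on $[0,2]$, and $f_t$ is independent of $\hat\pi_t$. Hence
\[
\Big|\E\ln\frac{\widehat\Vcal_T}{\Vcal_T^\star}+\sum_{t=1}^T\E\delta_t\Big|
\le C\xi\Big(1+\sum_{t=1}^T\E\rho_t\Big)\le\sum_{t=1}^T\E\delta_t+C'(1+\xi^2T),
\]
by Young's inequality. For the competing strategy this gives $\E\ln(\widetilde\Vcal_T/\Vcal_T^\star)\le C'(1+\xi^2T)$. For Onflow it gives $\E\ln(\Vcal_T^\star/\Vcal_T)\le2\sum_t\E\delta_t+C'(1+\xi^2T)$. Add the two inequalities and use item~\ref{it:const}.
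\end{proof}

\subsection{The log-normal limit with an arbitrary fee}

In the continuous-time setting of \citet{onflow}, no threshold is needed. Let the assets be log-normal with drift $\mu$ and non-singular covariance $\Sigma$. Put
\[
R_0(\pi)=\langle\mu,\pi\rangle-\tfrac12\pi^T\Sigma\pi,\qquad G(\pi)=\Hf(\pi)\nabla R_0(\pi).
\]
If $f$ is the price relative over a period $h$, then $\pi+D(\pi,f)$ is the allocation at time $h$ of a portfolio left untouched. By It\^o's formula this is a diffusion on $\Scal_K$ with drift $G$. Since $\psi_a(0)=\psi_a''(0)=0$ and $\psi_a'(0)=1/a$, a second use of the formula gives
\[
\Hf(\pi)g(\pi)=\E D(\pi,f)=hG(\pi)+o(h),\qquad b(\pi)=\frac haG(\pi)+o(h).
\]
After division by $h$, the right side of \eqref{eq:mean} therefore tends to that of
\begin{equation}\label{eq:logn}
\dot H=\Big(I+\frac\xi a\,\Hf(\pi)\Big)G(\pi).
\end{equation}
For $\xi=0$ this is the flow studied in Proposition~1 of \citet{onflow}.

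\begin{proposition}\label{prop:logn}
For all $\xi\ge0$, $a>0$ and $H(0)\in\R^K$, the reward $R_0(\pi)$ is non-decreasing along \eqref{eq:logn}, and $\pi$ converges to the maximizer $p$ of $R_0$ on $\Scal_K$. The convergence is exponential if $p$ is interior.
\end{proposition}

\begin{proof}
As $\Hf$ is positive semi-definite, $\frac d{ds}R_0=\langle G,\dot H\rangle\ge\|G\|^2$. So $\|G\|^2$ is integrable and Lipschitz in time, and $G\to0$. A zero of $G$ is the unique maximizer of $R_0$ on the face spanned by its support, so there are finitely many. The limit set being connected, $\pi$ converges to one of them, say $q$.

We have $\dot H=\pi\odot u$, where $u=[\nabla R_0+(\xi/a)G]_\pi$ tends to $[\nabla R_0(q)]_q$. If $q\ne p$, some entry $j$ of this limit is positive. Since $y(j)>0$, relation \eqref{eq:y} then forces $\int_0^\infty ds/Z<\infty$. Consequently all the $y(k)$ are bounded above. Their product is constant, so they are also bounded away from zero. Then $Z$ is bounded, which contradicts $\int_0^\infty ds/Z<\infty$. Hence $q=p$.

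Strong concavity gives $c\|\pi-p\|^2\le R_0(p)-R_0(\pi)\le C\|[\nabla R_0(\pi)]_\pi\|^2$. If $p$ is interior, the last term is at most $C'\|G\|^2$ near $p$. So $R_0(p)-R_0(\pi)$ and $\|\pi-p\|$ decay exponentially.
\end{proof}

\section{Examples and discussion}\label{sec:examples}

\subsection{Markets with densities}

The experiments of \citet{onflow} use $a=10^{-6}$, so a threshold that does not shrink with $a$ is desirable. The density condition below holds for non-degenerate log-normal laws. It also holds whenever each log-return contains its own independent noise with bounded density.

\begin{proposition}\label{prop:density}
Assume (H), and that $g(\pi^\star)(k)<1$ whenever $\pi^\star(k)=0$. Assume also that each $\ln f(k)$ has a uniformly bounded conditional density given the other entries of $f$. Then $\sup_{a>0}\Lambda_a<\infty$. In particular, item~\ref{it:cv} of Theorem~\ref{thm:main} holds below a positive fee threshold independent of $a$.
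\end{proposition}

\begin{proof}
All points of $U$ have the same support $A$ as $\pi^\star$, and $b(\pi)(k)=0$ on $U$ for $k\notin A$. If $|A|=1$, then $U$ is a point. Otherwise there is $c>0$ with $\pi(k)\in[2c,1-2c]$ for all $k\in A$ and $\pi\in U$. The derivatives of $D$ along $U$ involve only the entries $r(j)\le1/\pi(j)$ with $j\in A$, so they are bounded. It remains to bound $\E\,\psi_a'(D(k))$ for $k\in A$.

The logit $\ln\frac{x}{1-x}$ of $x=\pi(k)+D(k)$ equals $\ln f(k)$ plus a function of $\pi$ and the other entries of $f$. So $D(k)$ has a density bounded by a constant $C$ on $[-c,c]$. By \eqref{eq:psi}, $\E\,\psi_a'(D(k))\le2C+1/c$.
\end{proof}

\subsection{Two assets: the displacement has order $\xi$}

Let $f(2)=1$, and let $f(1)$ equal $3/2$ with probability $5/8$ and $1/2$ otherwise. Then $\pi^\star=(1/2,1/2)$. On $U$, the entry $D(1)=-D(2)$ has the sign of $f(1)-1$ and stays away from zero. So $\sup_a\Lambda_a<\infty$, and $b\to(1/4,-1/4)$ uniformly on $U$ as $a\to0$.

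At $\pi^\xi$ we have $g(2)-g(1)=2\xi b(1)$, while $g(2)-g(1)$ vanishes at $\pi^\star$. As $g$ is Lipschitz, $\|\pi^\xi-\pi^\star\|\ge c\xi$ for all small $a$ and $\xi$. The order $\xi$ in items \ref{it:near} and \ref{it:cv} is therefore optimal. Moreover, the mean flow started at $\pi^\star$ leaves it, so the reward is not monotone.

\subsection{Four assets: small fees can prevent convergence}

Index four assets modulo $4$. At each date, independently, their returns are a uniformly chosen cyclic shift of $(0\%,2\%,1\%,-3\%)$. Take $\tau_t=\tau/t$ with any $\tau>0$.

\begin{proposition}\label{prop:counter}
This market satisfies (H), and $\pi^\star$ is uniform. There are $\xi_1,C>0$ such that, for all $0<\xi\le\xi_1$ and all $H_1$:
\begin{enumerate}
\item\label{c:cv} if $a\ge C\xi$, then $\pi_t\to\pi^\star$ almost surely;
\item\label{c:flow} if $a\le\xi/2$, the allocation of the mean flow has no limit, unless it starts with $\pi(0)=\pi(2)$ and $\pi(1)=\pi(3)$;
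\item\label{c:alg} if $a\le\xi/2$, then almost surely $\pi_t$ has no limit.
\end{enumerate}
\end{proposition}

In this market the condition $\xi\Lambda_a<\alpha$ thus gives the correct threshold for $\xi/a$, up to a constant factor.

\begin{proof}
Let $\sigma=1/100$, $x=\sigma(0,2,1,-3)$ and $M_{jk}=x(k-j)$. The $j$-th outcome is $f(k)=1+M_{jk}$, and $M\one=M^T\one=0$. Let $P$ be the orthogonal projection on $\one^\perp$. This space is the orthogonal sum of
\[
E'=\{z:z(k+2)=-z(k)\ \forall k\}\qquad\text{and}\qquad E''=\R\,(1,-1,1,-1),
\]
and we write $z=z'+z''$ accordingly. On $E''$ we have $M=2\sigma I$. On $E'$ we have $M=\sigma(-I+5J)$, where $(Jz)(k)=z(k+1)$ is a quarter turn.

\medskip\noindent{\bf Proof of item \ref{c:cv}:}
The matrix $M$ is invertible on $\one^\perp$, so (H) holds. By symmetry, the uniform allocation is $\pi^\star$ and is an equilibrium of $v_\xi$. Theorem~\ref{thm:main} and the bound $\Lambda_a\le C/a$ give the claim.

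\medskip\noindent{\bf Proof of item \ref{c:flow}:}
We first show that $\pi^\star$ is the only possible limit. For $\pi$ near $\pi^\star$ put $z=M\pi\in\one^\perp$, whose norm is comparable to $\|\pi-\pi^\star\|$. Then
\[
4v_\xi(\pi)(k)=\sum_j\frac{1+M_{jk}}{1+z(j)}+\xi\sum_j\psi_a\Big(\pi(k)\,\frac{M_{jk}-z(j)}{1+z(j)}\Big).
\]
The first sum is $-(M^Tz)(k)+O(\|z\|^2)$ plus a term independent of $k$. In the second sum, the arguments with $j\ne k$ stay away from zero. By \eqref{eq:psi} they contribute $O(\|z\|)$ plus a term independent of $k$. The argument with $j=k$ is $-\frac14z(k)(1+O(\|z\|))$. Since $|s\psi_a'(s)|\le1$, it contributes $-\psi_a(z(k)/4)+O(\|z\|)$. Uniformly in $a$, we obtain
\begin{equation}\label{eq:expand}
4Pv_\xi(\pi)=-M^Tz-P\phi+O\big(\|z\|^2+\xi\|z\|\big),\qquad \phi:=\xi\,\psi_a(z/4).
\end{equation}

Suppose that the mean flow or the algorithm has a limit allocation $\pi$. By Theorem~\ref{thm:main} it lies within $C_\star\xi$ of $\pi^\star$. It is therefore interior, and $H$ stays bounded. Also $Pv_\xi(\pi)=0$, since otherwise an entry of $H$, or of the path of Lemma~\ref{lem:avg} for small $\eta$, would be unbounded.

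Hence $P\phi=-M^Tz+O(\xi\|z\|)$. Taking the scalar product with $z$ gives
\[
\langle\phi,z\rangle=\sigma\|z'\|^2-2\sigma\|z''\|^2+O(\xi\|z\|^2).
\]
On the other hand $\psi_a$ is odd and increasing, and $\|M^Tz\|\ge\sqrt{26}\,\sigma\|z'\|$. Thus
\[
\langle\phi,z\rangle\ge\|\phi\|_\infty\|z\|_\infty\ge\tfrac14\|P\phi\|\,\|z\|\ge\tfrac{\sqrt{26}}4\,\sigma\|z'\|^2-C\xi\|z\|^2 .
\]
Since $\sqrt{26}>4$, for small $\xi_1$ these two relations force $z=0$. The limit is $\pi^\star$.

Next we show that $\pi^\star$ is unstable. Normalize $H\in\one^\perp$, and let $F(H)$ be the right side of \eqref{eq:mean}. As $\Hf(\pi^\star)=P/4$, relation \eqref{eq:expand} gives
\[
\nabla F(0)=-\frac1{64}\Big(M^TM+\frac\xi{4a}M\Big)+O(\xi)\qquad\text{on }\one^\perp .
\]
For $a\le\xi/2$, its quadratic form on unit vectors of $E'$ is at least $(\sigma/2-26\sigma^2)/64-C\xi$. This is positive for small $\xi_1$.

From now on constants may depend on $a$ and $\xi$. The smooth field $F$ commutes with the shift by two indices, so its component $F'$ in $E'$ vanishes on $E''$. Integrating its derivative from $H''$ to $H$ gives a ball $\mathcal B$ around $0$ on which
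\begin{equation}\label{eq:repel}
\langle F'(H),H'\rangle\ge c\|H'\|^2 .
\end{equation}
The line $E''$ is invariant, so a solution that starts with $H'\ne0$ never reaches it. By \eqref{eq:repel} such a solution cannot tend to $0$. The condition $H'=0$ is the exception stated in item~\ref{c:flow}.

\medskip\noindent{\bf Proof of item \ref{c:alg}:}
It remains to prove that the event $H_t\to0$ has probability zero. We have
\[
H_{t+1}=H_t+\tau_t\,\pi_t\odot Y(\pi_t,\pi_t,f_t)+O(\tau_t^2).
\]
The coefficient of $\tau_t$ has conditional mean $F(H_t)$. At $H_t=0$ it equals $(f_t-\one)/4$ up to an error of norm at most $\xi$. For small $\xi_1$ its component in $E'$ is therefore nonzero.

Put $Q_t=\|H_t'\|^2$, $\zeta_t=Q_{t+1}-Q_t$ and $\ell_t=\tau_tQ_t+\tau_t^2$. Expand the square, use \eqref{eq:repel} and shrink $\mathcal B$. For large $t$ and $H_t\in\mathcal B$ this yields
\[
\E_t\zeta_t\ge c\,\ell_t,\qquad \zeta_t^2\le C\tau_t\ell_t,\qquad |\zeta_t|\le C\tau_t .
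\]
Take $n$ large and $\lambda=c'/\tau_n$, with $c'$ small and independent of $n$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, we get
\[
\E_te^{-\lambda\zeta_t}\le e^{-c\lambda\tau_t^2/2}\qquad\text{for }t\ge n,\ H_t\in\mathcal B .
\]
Let $\mathcal E_n$ be the event that $H_t\to0$ and $H_t\in\mathcal B$ for all $t\ge n$. On this event $e^{-\lambda Q_t}\to1$. Iterating the last inequality and applying Fatou's lemma gives
\[
\mathbb P(\mathcal E_n\mid f_1,\dots,f_{n-1})\le\exp\Big(-\frac{c\lambda}2\sum_{t\ge n}\tau_t^2\Big)\le e^{-cc'\tau/2}<1 .
\]
For $m\le n$ we have $\mathcal E_m\subset\mathcal E_n$, so the same bound holds for the conditional probability of $\mathcal E_m$. By L\'evy's zero-one law, that probability tends to the indicator of $\mathcal E_m$ as $n\to\infty$. Hence $\mathbb P(\mathcal E_m)=0$ for every $m$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence of Onflow extends to sampled, non-Gaussian returns with positive fees, from any starting point and for any position of the optimum. The allocation always ends within $O(\xi)$ of the log-optimal portfolio, and below a fee threshold it has a unique limit. Without a threshold the extension is false. Even when the allocation oscillates, the constant-step algorithm in an independent market loses only $O(\tau+\xi^2)$ of expected net growth rate against the best strategy.

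The constants depend on the market and may grow exponentially with $K$. In particular, we do not claim that the $2\%$ fee used on the NYSE data by \citet{onflow} lies below the threshold. Item~\ref{it:wealth} of Theorem~\ref{thm:main} is a guarantee for Onflow and is not claimed to be optimal among all algorithms. Sharper constants, and constant steps in dependent markets, remain open.

\end{document}
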